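# An Exact Linear Law for the Multi-image Alignment of Natural Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural images are commonly modeled by a power spectrum that decays with the square of the frequency. At what signal-to-noise ratio (SNR) does it become possible to align such images, and what is the smallest error below that level? We answer both questions for shifts that are Gaussian with standard deviation $\delta$, large compared with a pixel and small compared with the image. For images of $N_p$ pixels, the minimum mean squared error per coordinate is asymptotically

$$\delta^2\Big(1-\frac{N_p\,\mathrm{SNR}}{8\pi}\Big)_+,$$

provided that the number of images is large compared with $N_p/\delta^2$. With far fewer images, no estimator improves on the prior in this SNR range. We also find the exact shape of the transition around $\mathrm{SNR}=8\pi/N_p$. Additional images sharpen the transition but do not move it. The Cramér-Rao and extended Ziv-Zakai bounds both miss it, and underestimate the error below it by a polynomial factor. An explicit estimator attains the linear law.

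## I. Introduction

Multi-image alignment is the estimation of the displacements between several noisy views of one unknown scene. In burst photography, astronomy and electron microscopy it is often attempted at noise levels where it barely works. The behavior of the optimal error near the breakdown point is therefore of direct interest.

Aguerrebere, Delbracio, Bartesaghi and Sapiro [1] studied this problem for two Gaussian image models. For a flat spectrum they obtained both the Cramér-Rao bound (CRB) and the extended Ziv-Zakai bound (EZZB) [4], which predicts a threshold. For natural images, whose spectrum decays as $|\omega|^{-2}$ [3], they obtained the CRB only. Their experiments show a breakdown for natural images too, and a later study [2] found an SNR below which neither more images nor an image prior helped. These works leave open where that limit lies and how the optimal error behaves around it.

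In this work we compute the optimal error itself. The inverse-square spectrum is the one that distributes its energy equally over all scales in two dimensions. We show that this symmetry, combined with a Gaussian prior on the shifts, makes the problem solvable. The error decreases *linearly* in the SNR and vanishes, relative to the prior variance, at $8\pi/N_p$. Theorem 1 gives one formula, uniform in the SNR, that contains this law and its finite-size rounding.

Related results concern other regimes or other quantities. Clement *et al.* [5] analyze registration errors by a local expansion around the true shift. Romanov *et al.* [6] prove an all-or-nothing threshold for template matching of white signals, and Merhav [9] relates such thresholds to the random energy model. Dou *et al.* [7] find rates for estimating a one-dimensional signal whose Fourier amplitudes decay as $k^{-\beta}$ with $\beta<1/2$. The natural image model is the planar analogue of their excluded endpoint. Xie and Huo [8] determine the cost of an unknown template for exact recovery over a fixed finite group. To our knowledge, neither the threshold nor the optimal error near it was known for natural images.

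Several of our tools come from elsewhere. When the image is known, the posterior of a shift is a regularized Gaussian multiplicative chaos [10], whose relation to randomly shifted Gaussian vectors is due to Shamov [11]. Conditioning on the field at a marked point is standard in that theory [12]. The closest computation we know is that of Fyodorov, Le Doussal and Rosso [13], who use the non-rigorous replica method to obtain moments of a particle in a one-dimensional log-correlated potential with parabolic confinement. Their problem has no planted signal, but their formulas, continued formally to one replica, would suggest a linear law. Our proof instead combines the I-MMSE relation [14], [15] with a shift symmetry of the kind used for random field models [16].

Section II states the model and the main result. Sections III and IV prove it, first for a known image and then for an unknown one. Section V compares it with the classical bounds, Section VI gives an estimator that attains it, and Section VII concludes. The longer computations are in the appendices.

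## II. Aligning natural images: an estimation problem

### A. Image model

We use the stochastic natural image model of [1] with full bandwidth. The images are periodic, of size $n\times n$ with $n$ odd, and $N_p=n^2$. After a unitary Fourier transform and division by the noise standard deviation, the observations are

$$z_j(\omega)=u(\omega)e^{-i\omega\cdot\tau_j}+w_j(\omega),\qquad j=0,\dots,K. \tag{1}$$

Here $\omega$ runs over the nonzero discrete frequencies in $(-\pi,\pi)^2$. Coefficients at $\omega$ and $-\omega$ are complex conjugates. Apart from this constraint all variables are independent, with

$$w_j(\omega)\sim\mathcal{CN}(0,1),\qquad u(\omega)\sim\mathcal{CN}\big(0,\mathrm{SNR}/|\omega|^2\big).$$

As in [1], the SNR is the gradient energy per pixel divided by the noise variance. We take $\tau_0=0$ and $\tau_1,\dots,\tau_K\sim\mathcal N(0,\delta^2\mathbf I_2)$.

### B. Performance evaluation

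The quantity of interest is the smallest expected mean squared error (EMSE) per coordinate, divided by the prior variance:

$$\varepsilon^*=\frac{1}{2K\delta^2}\,\inf_{\hat\tau}\sum_{j=1}^K\mathbb E|\hat\tau_j-\tau_j|^2 .$$

The infimum is over all estimators, biased or not. Ignoring the data gives the value $1$. The answer involves the three parameters

$$s=\frac{N_p\,\mathrm{SNR}}{8\pi},\qquad R=\delta\min\Big(1,\sqrt{K/N_p}\Big),\qquad L=\log R .$$

The ratio $\delta/R$ is the finest length scale that the data can resolve. It is set either by the pixel or by the number of images. We assume

$$L\ge2,\qquad \delta\le n/L^5, \tag{2}$$

and all limits $R\to\infty$ are taken under (2). With $G$ a standard normal variable, define

$$\psi_s(L)=\mathbb E\Big(1-s+\sqrt{s/L}\;G\Big)_+ .$$

**Theorem 1.** *There is an absolute constant $C$ such that, under (2), for every $\mathrm{SNR}>0$,*

$$|\varepsilon^*-\psi_s(L)|\le C\,L^{-3/4}\sqrt{\log L}. \tag{3}$$

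*The same holds, with $R=\delta$, if the image $u$ is given to the estimator.*

In particular, as $R\to\infty$,

$$\varepsilon^*\to(1-s)_+\quad\text{uniformly in }s. \tag{4}$$

In the critical window $s=1+y/\sqrt L$, with $y$ fixed, $\sqrt L\,\varepsilon^*\to\mathbb E(G-y)_+$. At the threshold itself $\varepsilon^*\sim(2\pi L)^{-1/2}$. The threshold is reached when the total gradient energy is $8\pi$ times the noise variance. For $256\times256$ images this is an SNR of about $-34$ dB.

### C. Rescaled variables

Put $t_j=\tau_j/\delta$, $\xi=\delta\omega$ and $h=2\pi\delta/n$. The frequencies now lie on the lattice $h\mathbb Z^2$, and $u(\xi)$ has variance

$$\lambda(\xi)=\frac{\alpha h^2}{|\xi|^2},\qquad\alpha=\frac{2s}{\pi}.$$

Under (2) we have $h\le2\pi L^{-5}<1$. Also $h\sqrt K\ge2\pi R$, with equality if $K\le N_p$.

Let $\mathcal B_\Lambda=\{\xi\in h\mathbb Z^2:0<|\xi|\le\Lambda\}$. The observed band $\mathcal B$ satisfies $\mathcal B_\delta\subset\mathcal B\subset\mathcal B_{5\delta}$. When convenient, we extend (1) to all nonzero lattice frequencies. For a symmetric set $\mathcal A$, the set $\mathcal A^+$ contains one element of each pair $\pm\xi$.

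For nonincreasing $g\ge0$ we will use

$$\sum_{\xi\in h\mathbb Z^2\setminus\{0\}}h^2g(|\xi|)\le4\int_{\mathbb R^2}g(|\xi|)\,d\xi. \tag{5}$$

This holds because every point $\xi'$ of the lattice cell centered at $\xi\neq0$ satisfies $|\xi'|\le2|\xi|$. The constants $c,C>0$ may change from line to line. Those in Sections III and IV are absolute when $s\le2$. Those in Sections V and VI may depend on $s$.

## III. Optimal performance: known image

### A. The error as a derivative of the information

Consider an observation $Y$ whose law depends on $t\in\mathbb R^p$. We call this channel *equivariant* if, for each $c\in\mathbb R^p$, some invertible transformation of $Y$ carries its law at $t$ to its law at $t-c$, for all $t$. Model (1) is equivariant, since we may multiply $z_j(\xi)$ by $e^{i\xi\cdot c_j}$. It remains so if frequencies are added or removed, or if coefficients of $u$ are revealed.

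For $t\sim\mathcal N(0,\sigma^2\mathbf I_p)$, let $I(\sigma)=I(t;Y)$ be the mutual information. Let $\varepsilon(\sigma)$ be the minimum mean squared error (MMSE) of $t$ divided by $p\sigma^2$.

We use the I-MMSE relation [14], [15]. If $V$ is a square-integrable random element of a real Hilbert space and $W$ is independent white noise, the derivative in $\theta$ of $I(V;\sqrt\theta\,V+W)$ is half the MMSE of $V$.

**Lemma 1.** *For an equivariant channel with finite information, $\sigma^2\varepsilon(\sigma)$ is nondecreasing, and*

$$I(\sigma_2)-I(\sigma_1)=p\int_{\sigma_1}^{\sigma_2}\big(1-\varepsilon(\sigma)\big)\frac{d\sigma}{\sigma}.$$

*Proof.* Take $t\sim\mathcal N(0,\sigma_2^2\mathbf I_p)$ and add a side observation $V_r=\sqrt r\,t+W$. Given $V_r$, the vector $t$ is Gaussian with a known mean and covariance $\sigma^2\mathbf I_p$, where $\sigma^{-2}=\sigma_2^{-2}+r$. Equivariance removes the mean. Thus $I(t;Y|V_r)=I(\sigma)$, and the MMSE given $(Y,V_r)$ is $p\sigma^2\varepsilon(\sigma)$. Side information cannot increase the MMSE, which proves the first claim.

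Let $r_1$ correspond to $\sigma_1$. The chain rule and the I-MMSE relation give

$$I(\sigma_2)-I(\sigma_1)=I(t;V_{r_1})-I(t;V_{r_1}|Y)=\frac p2\int_0^{r_1}\sigma^2\big(1-\varepsilon(\sigma)\big)\,dr.$$

Substitute $dr=-2\sigma^{-3}d\sigma$. ∎

A *Gaussian channel with profile $D$* is an observation $Y=\varphi(t)+W$, with $t\in\mathbb R^2$ and $\|\varphi(t)-\varphi(t')\|^2=2D(t-t')$. Given $u$, one image restricted to $\mathcal B_\Lambda$ is such a channel, with profile

$$D_{u,\Lambda}(x)=\sum_{\xi\in\mathcal B_\Lambda}|u(\xi)|^2(1-\cos\xi\cdot x).$$

The next lemma is an information version of the Sudakov-Fernique interpolation [17]. All our profiles are continuous and $O(|x|^2)$.

**Lemma 2.** *If $|D(x)-D'(x)|\le a(1+|x|^2)$ for all $x$, the corresponding informations satisfy $|I(\sigma)-I'(\sigma)|\le a(1+4\sigma^2)/2$.*

*Proof.* Observe both $\sqrt\theta\,\varphi(t)+W$ and $\sqrt{1-\theta}\,\varphi'(t)+W'$, and let $t'$ be a sample from the posterior. The MMSE of $\varphi(t)$ is $\mathbb ED(t-t')$, and that of $\varphi'(t)$ is $\mathbb ED'(t-t')$. Both are continuous in the two signal strengths. Apply the I-MMSE relation to each observation conditionally on the other. The derivative of the information in $\theta$ is then $\frac12\mathbb E(D-D')(t-t')$. Finally $\mathbb E|t-t'|^2$ is twice the MMSE of $t$, so it is at most $4\sigma^2$. ∎

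### B. The scale-invariant channel

We now replace the lattice by a continuum. Let $\nu_\Lambda$ be the measure $\alpha|\xi|^{-2}d\xi$ on $|\xi|\le\Lambda$. Take $\varphi(t)=e^{-i\xi\cdot t}-1$ in the real Hilbert space of Hermitian functions in $L^2(\nu_\Lambda)$. The profile is

$$D_\Lambda(x)=\int(1-\cos\xi\cdot x)\,d\nu_\Lambda=4s\int_0^{\Lambda|x|}\frac{1-J_0(r)}{r}\,dr, \tag{6}$$

where $J_0$ is the Bessel function. This channel is equivariant under $Y\mapsto e^{i\xi\cdot c}Y+e^{i\xi\cdot c}-1$.

Write $f(v)$ and $m(v)$ for its information and normalized error when $\Lambda=e^v$ and $\sigma=1$. The function $m$ is nonincreasing, since increasing $v$ adds observations.

The measure $|\xi|^{-2}d\xi$ is invariant under dilations, so widening the prior is equivalent to widening the band. For general $\sigma$ the information and error are therefore $f(v+\log\sigma)$ and $m(v+\log\sigma)$. Lemma 1 becomes the exact identity

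$$f(v_2)-f(v_1)=2\int_{v_1}^{v_2}\big(1-m(v)\big)\,dv. \tag{7}$$

This identity is the source of the linear law. Each unit of log-frequency supplies $2s$ nats of information, until the rate saturates at the value $2$ needed to localize a point in the plane. The following proposition makes this precise.

**Proposition 1.** *Uniformly for $0<s\le2$ and $L\ge2$,*

$$f(L)=2L-2\int_0^L\psi_s(v)\,dv+O(\log L), \tag{8}$$

$$m(L)=\psi_s(L)+O\big(L^{-3/4}\sqrt{\log L}\big). \tag{9}$$

*Proof.* Equation (8) is proved in Appendix A. For (9) we may assume that $L$ is large. By (7) and (8), the integral of $m-\psi_s$ over any subinterval of $[L/2,2L]$ is $O(\log L)$. Direct differentiation gives

$$|\psi_s'(v)|\le Cv^{-3/2}. \tag{10}$$

For $0<k\le L/2$, monotonicity places $m(L)$ between its averages over $[L,L+k]$ and $[L-k,L]$. Hence

$$|m(L)-\psi_s(L)|\le C\Big(\frac{\log L}{k}+\frac{k}{L^{3/2}}\Big).$$

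Take $k=L^{3/4}\sqrt{\log L}$. ∎

### C. Return to the discrete image

Any equivariant channel whose information is close to $f$ has an error close to $m$.

**Lemma 3.** *Suppose that an equivariant channel in dimension $p$ satisfies*

$$\big|I(\sigma)/p-\tfrac12f(v+\log\sigma)\big|\le\rho\qquad\text{for }e^{-1}\le\sigma\le e.$$

*Then $|\varepsilon(1)-m(v)|\le C\sqrt\rho$.*

*Proof.* We may assume $0<\rho\le1$. Put $\eta=\sqrt\rho$. By Lemma 1 and (7), the average of $\varepsilon(e^y)-m(v+y)$ over $y\in[0,\eta]$ is at most $2\eta$ in absolute value. The same holds over $[-\eta,0]$.

On the first interval, $\varepsilon(e^y)\ge e^{-2\eta}\varepsilon(1)$ and $m(v+y)\le m(v)$. On the second, $\varepsilon(e^y)\le e^{2\eta}\varepsilon(1)$ and $m(v+y)\ge m(v)$. Since $\varepsilon(1)\le1$, these give the two required inequalities. ∎

**Lemma 4.** *For $h\le1$ and $\Lambda\ge1$, there is a random variable $a=a(u)$ with $\mathbb Ea\le Cs\sqrt h\log(2+\Lambda)$ such that*

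$$|D_{u,\Lambda}(x)-D_\Lambda(x)|\le a(1+|x|^2)\qquad\text{for all }x.$$

The proof is in Appendix B.

Given $u$, the pairs $(t_j,z_j)$ are independent. Lemmas 2 and 4 therefore give, for $\sigma\le e$,

$$\Big|\frac{I(t;z_{\mathcal B_\Lambda}|u)}{2K}-\frac12f(\log\Lambda+\log\sigma)\Big|\le C\sqrt h\log(2+\Lambda). \tag{11}$$

Let $\varepsilon_{\rm kn}(\Lambda)$ be the normalized error when $u$ is known, the band is $\mathcal B_\Lambda$ and $\sigma=1$. By Lemma 3,

$$|\varepsilon_{\rm kn}(\Lambda)-m(\log\Lambda)|\le C\big(\sqrt h\log(2+\Lambda)\big)^{1/2}. \tag{12}$$

The known-image error in Theorem 1 lies between $\varepsilon_{\rm kn}(5\delta)$ and $\varepsilon_{\rm kn}(\delta)$. For both, the right side of (12) is $O(L^{-3/4})$. Equations (9) and (10) now prove the known-image statement for $s\le2$. Larger $s$ is treated at the end of Section IV-B.

## IV. Optimal performance: unknown image

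### A. The information cost of the image

At low frequencies, not knowing $u$ costs little information per image. At high frequencies, the data carry little information about the shifts. The next lemma, proved in Appendix C, quantifies both facts.

**Lemma 5.** *For every finite symmetric set $\mathcal A$ of frequencies and $t\sim\mathcal N(0,\sigma^2\mathbf I_{2K})$,*

$$0\le I(t;z_{\mathcal A}|u)-I(t;z_{\mathcal A})\le\sum_{\mathcal A^+}\log\big(1+(K+1)\lambda\big), \tag{13}$$

$$I(t;z_{\mathcal A})\le K\sum_{\mathcal A^+}\frac{(K+1)\lambda^2}{1+(K+1)\lambda}\min(1,\sigma^2|\xi|^2). \tag{14}$$

### B. Proof of Theorem 1

Assume first that $s\le2$. We may take $L$ large, since otherwise (3) holds after enlarging $C$.

**Upper bound.** Let $\Lambda_-=R/L^2$ and discard all frequencies outside $\mathcal B_{\Lambda_-}$. This can only increase the error. By $\log(1+y)\le\sqrt y$ and (5), the right side of (13) is at most

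$$\frac{\sqrt{(K+1)\alpha}}{h}\sum_{\mathcal B_{\Lambda_-}}\frac{h^2}{|\xi|}\le\frac{C\sqrt K\,\Lambda_-}{h}\le\frac{CK\Lambda_-}{R}=\frac{CK}{L^2}.$$

Together with (11) and (2), this verifies the hypothesis of Lemma 3 with $v=\log\Lambda_-$ and $\rho=CL^{-3/2}$. Hence

$$\varepsilon^*\le m(\log\Lambda_-)+CL^{-3/4}.$$

**Lower bound.** Let $\Lambda_+=RL$. Give the estimator all images on $\mathcal B\cup\mathcal B_{\Lambda_+}$, together with $u$ on $\mathcal B_{\Lambda_+}$. This can only decrease the error.

The data on $\mathcal B_{\Lambda_+}$ and on $\mathcal A=\mathcal B\setminus\mathcal B_{\Lambda_+}$ are independent given $t$. So the information of this channel exceeds $I(t;z_{\mathcal B_{\Lambda_+}}|u)$ by an amount between $0$ and $I(t;z_{\mathcal A})$. If $K\ge N_p$, then $R=\delta$ and $\mathcal A$ is empty. Otherwise $Kh^2=4\pi^2R^2$, and (14) and (5) give

$$I(t;z_{\mathcal A})\le K(K+1)\sum_{|\xi|>\Lambda_+}\lambda^2\le\frac{CK^2h^2}{\Lambda_+^2}\le\frac{CK}{L^2}.$$

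Lemma 3 applies again and yields

$$\varepsilon^*\ge m(\log\Lambda_+)-CL^{-3/4}.$$

Since $\log\Lambda_\pm=L+O(\log L)$, equations (9) and (10) prove (3) for $s\le2$.

**Large SNR.** Whether or not $u$ is known, the optimal error is nonincreasing in $s$, because a lower SNR can be simulated by attenuating the data and adding noise. For $s\ge2$, the inequality $(y-b)_+\le y^2/(4b)$ gives

$$\psi_s(L)\le\mathbb E\big(\sqrt{s/L}\,G-s/2\big)_+\le\frac1{2L}.$$

Thus (3) at $s=2$ implies (3) for all $s>2$. ∎

### C. The number of images required

The linear law holds when $\delta\to\infty$ and $K\gg N_p/\delta^2$. The following bound shows that this order of magnitude for $K$ is necessary. It does not require (2).

**Proposition 2.** *Let $\kappa=(K+1)\delta^2\,\mathrm{SNR}=8\pi s(K+1)\delta^2/N_p$. Then*

$$\varepsilon^*\ge\exp\Big\{-4s\big[\kappa\log(1+1/\kappa)+\log(1+\kappa)\big]\Big\}.$$

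*In particular, $\varepsilon^*\to1$ if $s$ is bounded and $K\delta^2/N_p\to0$.*

*Proof.* We have $(K+1)\lambda=\kappa/|\xi|^2$. By (14) and (5),

$$\frac{I(t;z)}K\le2\alpha\int_{\mathbb R^2}\frac{\kappa\min(1,|\xi|^{-2})}{|\xi|^2+\kappa}\,d\xi=4s\big[\kappa\log(1+1/\kappa)+\log(1+\kappa)\big].$$

The rate-distortion bound for $2K$ standard Gaussian coordinates is $I(t;z)\ge K\log(1/\varepsilon^*)$. ∎

Pairwise alignment therefore gains nothing over the prior when $s$ is bounded and $\delta\ll n$. Joint alignment of enough images removes a fraction $\min(s,1)$ of the prior variance.

## V. Comparison with performance bounds

**Ziv-Zakai bound.** For the first coordinate of $\tau_1$, the bound of [4], in the form used in [1], is

$$\mathrm{EZZB}=\delta^2\int_0^\infty\ \sup_{\Delta:\,\Delta_{1,1}\ge y}\big\{A(\Delta)P_{\min}(\Delta)\big\}\,y\,dy .$$

Here $\Delta=(\Delta_1,\dots,\Delta_K)$ is an offset of the rescaled shifts, and the supremum includes the valley-filling step. The factor $A(\Delta)$ is the integral of the minimum of the prior density and its translate by $\Delta$. The factor $P_{\min}(\Delta)$ is the optimal error probability for testing $t$ against $t+\Delta$.

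**Proposition 3.** *For each fixed $s>0$ there are $c,C>0$ such that $\mathrm{EZZB}\le C\delta^2R^{-c}$.*

The proof is in Appendix D. For $s<1$, the true error exceeds the EZZB by a power of $R$, even when the test error is evaluated exactly.

**Cramér-Rao bound.** For full bandwidth, the natural image bound of [1] is

$$\mathrm{CRBS}_n=\frac{8\pi}{N_p(K+1)\,\mathrm{SNR}^2\,\operatorname{acoth}\big(1+(K+1)\mathrm{SNR}/2\pi\big)}.$$

For fixed $s$ this is $O(\delta^2R^{-2})$. That order remains out of reach well above the threshold.

**Proposition 4.** *For each fixed $s>1$, as $R\to\infty$,*

$$\varepsilon^*\ge R^{-2(\sqrt s-1)^2-o(1)} .$$

The proof, in Appendix E, adapts the sphere-packing argument of coding theory [19]. The exponent is smaller than $2$ when $s<4$. So no estimator reaches the order of the CRB less than $6$ dB above the threshold.

**Uniform shifts.** The exact formula uses the Gaussian prior, but the threshold also governs the uniform prior considered in [1].

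**Corollary 1.** *Let the shifts be uniform on a square of side $d$, with $d\to\infty$ and $d\le n/(\log d)^5$. If $s<1$ is fixed, the optimal EMSE is at least $cd^2$ for large $d$, whatever $K$ is. If $s\ge1$ and the image is known, it is $o(d^2)$.*

*Proof.* In both parts we may assume that the image is known and the square is centered. For $s\ge1$, the uniform density is at most a constant times the Gaussian density with $\delta=d$. Use the estimator that is optimal for that Gaussian prior and apply (4).

For $s<1$, take $\delta=d/T$ with $T$ a large constant. The optimal estimator for the uniform prior takes values in the square. If $E$ is its risk, then its risk under the Gaussian prior is at most

$$\frac{T^2}{2\pi}E+\mathbb E\big[(d+|\tau|)^2;\ \tau\text{ outside the square}\big].$$

For large $T$ the second term is at most $(1-s)\delta^2$. By (4), the sum is at least $2\delta^2(1-s-o(1))$. Hence $E\ge cd^2$. ∎

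## VI. An estimator that attains the limit

The optimal estimator requires an integral over all $2K$ shift coordinates. To attain (4), one two-dimensional integral per image is enough. The procedure below uses a posterior average over shifts, as in [20], in place of the correlation peak.

Set $\Lambda=\sqrt L$. For each $j\ge1$, first average the other shifted images without aligning them, and undo the resulting Gaussian blur:

$$\hat u_j(\xi)=\frac{e^{|\xi|^2/2}}{K-1}\sum_{k\ne0,j}z_k(\xi),\qquad\xi\in\mathcal B_\Lambda .$$

Then form the weight

$$\omega_j(x)=\exp\Big\{-\frac{|x|^2}2+\sum_{\xi\in\mathcal B_\Lambda}z_j(\xi)\overline{\hat u_j(\xi)}\,e^{i\xi\cdot x}\Big\}.$$

Let $\hat t_j$ be the projection of $\int x\,\omega_j\,dx\big/\int\omega_j\,dx$ onto the disc of radius $\Lambda$, and put $\hat\tau_j=\delta\hat t_j$.

**Proposition 5.** *For fixed $s>0$, the EMSE of this estimator is $\delta^2\big((1-s)_++o(1)\big)$ as $R\to\infty$.*

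*Proof.* Given $u$, the estimate $\hat u_j$ is unbiased and independent of $(t_j,z_j)$. Since $\lambda\le\alpha$ and $e^{\Lambda^2}=R$, its error in the $\ell^2(\mathcal B_\Lambda)$ norm satisfies

$$\mathbb E\|\hat u_j-u\|^2\le\sum_{\mathcal B_\Lambda}\frac{e^{|\xi|^2}(1+\lambda)}{K-1}\le\frac{CR\Lambda^2}{Kh^2}\le\frac{CL}R .$$

For a template $v$, let $r(v)$ be the least risk for one shift among rules with values in the disc. It is attained by the projected posterior mean, so $\hat t_j$ is the optimal such rule for the template $\hat u_j$.

Changing the template from $v$ to $v'$ changes the law of the image by at most $\|v-v'\|$ in total variation, at every shift. It therefore changes the risk of any disc-valued rule by at most $C\Lambda^2\|v-v'\|$. Applying this twice shows that the true risk of $\hat t_j$, given $u$ and $\hat u_j$, is at most

$$r(u)+2C\Lambda^2\|\hat u_j-u\|.$$

The expectation of the second term tends to zero. By Jensen's inequality, projecting the posterior mean adds at most $\mathbb E(|t_j|-\Lambda)_+^2=o(1)$ to its risk. Hence $\mathbb E\,r(u)\le2\varepsilon_{\rm kn}(\Lambda)+o(1)$.

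By (12) and (9), together with monotonicity in $s$ when $s>2$, we have $\varepsilon_{\rm kn}(\Lambda)\to(1-s)_+$. The matching lower bound is (4). ∎

## VII. Conclusions

For natural images, the breakdown of multi-image alignment is a continuous transition with an explicit profile. With enough images, the optimal error falls linearly in the SNR and becomes negligible relative to the prior variance at $\mathrm{SNR}=8\pi/N_p$. No number of images lowers this value.

The number of images matters in two ways. It must exceed the order $N_p/\delta^2$ for the linear law to appear. Beyond that it narrows the transition, whose relative width is $1/\sqrt{\log R}$, until $K$ is of order $N_p$.

The results are asymptotic and the corrections decay only logarithmically, so the transition will be visibly rounded at practical image sizes. We have not determined the error in the crossover where $K$ is comparable to $N_p/\delta^2$. We have also not proved an upper bound matching the exponent of Proposition 4.

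## Appendix A. Information of the scale-invariant channel

We prove (8). Put $\gamma^2=4s\le8$. We use $0\le1-J_0(r)\le r^2/4$ and $|J_0(r)|\le\min(1,r^{-1/2})$.

Deleting the frequencies $|\xi|<1$ changes the profile by at most $\gamma^2|x|^2/8$. By Lemma 2 it changes the information by $O(1)$. We may therefore work on $1\le|\xi|\le e^L$, with $\varphi(x)=e^{-i\xi\cdot x}$.

For $0\le v\le L$, let $\varphi_v$ be the restriction of $\varphi$ to $1\le|\xi|\le e^v$, and let $X_v(x)=\langle W,\varphi_v(x)\rangle$. This Gaussian field has independent increments in $v$, and its spatial covariance is

$$C_v(x-x')=\gamma^2\int_0^vJ_0(e^y|x-x'|)\,dy .$$

In particular, $X_v(t)/\gamma$ is a standard Brownian motion in $v$, independent of $t$.

Let $\mu$ be the standard Gaussian measure on $\mathbb R^2$. The likelihood ratio of the data up to frequency $e^v$, relative to pure noise, is

$$Z_v=\int\exp\big\{X_v(x)+C_v(x-t)-\gamma^2v/2\big\}\,\mu(dx).$$

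The log-likelihood ratio at the true shift has mean $\gamma^2L/2$, so

$$f(L)=\gamma^2L/2-\mathbb E\log Z_L+O(1). \tag{15}$$

Define $U_v=X_v(t)+(\gamma^2/2-2)v$ and $U^*=\max_{0\le v\le L}U_v$. We claim that

$$\mathbb E\log Z_L=\mathbb EU^*+O(\log L). \tag{16}$$

**Upper bound in (16).** Let $\mathcal G$ be generated by $t$ and the path $(X_v(t))_{v\le L}$. Fix $x$ and put

$$r=|x-t|,\qquad q(y)=J_0(e^yr),\qquad\ell=\min\big(L,\log_+(1/r)\big).$$

Given $\mathcal G$, the variable $X_L(x)$ is Gaussian with mean $\int_0^Lq(y)\,dX_y(t)$ and variance $\gamma^2\int_0^L(1-q^2)\,dy$. The conditional expectation of the integrand of $Z_L$ is therefore

$$\exp\Big\{\int_0^Lq\,dX_y(t)+\gamma^2\int_0^L(q-q^2/2)\,dy\Big\}. \tag{17}$$

Write $q=\mathbf 1_{[0,\ell]}+g_r$. The Bessel bounds give $|g_r(y)|\le e^{-|y-\ell|/2}$ on $[0,L]$. Hence $\int g_r^2\le C$ and $\int(q-q^2/2)=\ell/2+O(1)$. So (17) is at most

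$$C\exp\Big\{U_\ell+2\ell+\int_0^Lg_r\,dX_y(t)\Big\}.$$

It follows that $\mathbb E[Z_L|\mathcal G]\le Ce^{U^*}Q$, where

$$Q=\int\exp\Big\{2\ell+\int_0^Lg_r\,dX_y(t)\Big\}\,\mu(dx).$$

Since $\mu$ has a bounded density,

$$\mathbb EQ\le C\,\mathbb E\int\min\big(e^{2L},\max(1,|x-t|^{-2})\big)\,\mu(dx)\le CL .$$

Two applications of Jensen's inequality give $\mathbb E\log Z_L\le\mathbb EU^*+\log L+C$.

**Lower bound in (16).** The law of the data has density $Z_L$ relative to pure noise. Therefore $\mathbb E[Z_v/Z_L]=1$ for $v\le L$. With $\mathcal V=\{0,1,\dots,\lfloor L\rfloor\}$, Jensen's inequality gives

$$\mathbb E\max_{v\in\mathcal V}\log(Z_v/Z_L)\le\log(L+1). \tag{18}$$

Restrict the integral defining $Z_v$ to the disc $|x-t|\le e^{-v}$. On this disc,

$$C_v(x-t)\ge\gamma^2v-\gamma^2/8,\qquad\operatorname{Var}\big(X_v(x)-X_v(t)\,\big|\,t\big)\le\gamma^2/4,$$

and the density of $\mu$ is at least $(2\pi)^{-1}e^{-(|t|+1)^2/2}$.

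Let $H_v$ be the average of $X_v(x)-X_v(t)$ over the disc. Jensen's inequality for this average gives

$$\log Z_v\ge U_v+H_v-\tfrac12(|t|+1)^2-C .$$

Given $t$, each $H_v$ is a centered Gaussian variable with variance at most $2$. Hence $\mathbb E\max_{\mathcal V}|H_v|\le C\sqrt{\log L}$. The oscillations of $U$ over unit intervals have uniformly Gaussian tails, so also

$$\mathbb E\big(U^*-\max_{\mathcal V}U_v\big)\le C\sqrt{\log L}.$$

Combining these estimates with (18) proves (16).

**Evaluation.** By time reversal, $U^*-U_L$ has the law of $\max_{v\le L}S_v$, where

$$S_v=2\sqrt s\,B_v+2(1-s)v$$

and $B$ is a standard Brownian motion.

For a random walk with integrable steps, the Kac-Spitzer identity [18] states that $\mathbb E\max(0,S_1,\dots,S_N)=\sum_{k\le N}\mathbb E(S_k)_+/k$. Applying it on a mesh of size tending to zero gives

$$\mathbb E\max_{v\le L}S_v=\int_0^L\frac{\mathbb E(S_v)_+}{v}\,dv=2\int_0^L\psi_s(v)\,dv .$$

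Since $\mathbb EU_L=(\gamma^2/2-2)L$, equations (15) and (16) give (8). ∎

## Appendix B. Discrete and continuous spectra

We prove Lemma 4. Put $k_x(\xi)=(1-\cos\xi\cdot x)/|\xi|^2$ and $E_\xi=|u(\xi)|^2/\lambda(\xi)$. Then

$$D_{u,\Lambda}(x)=\alpha\sum_{\mathcal B_\Lambda}h^2E_\xi k_x(\xi),\qquad D_\Lambda(x)=\alpha\int_{|\xi|\le\Lambda}k_x(\xi)\,d\xi .$$

The $E_\xi$ have mean and variance $1$, and are independent except that $E_{-\xi}=E_\xi$. Treating $|\xi|\le1$ and $|\xi|>1$ separately gives

$$0\le k_x(\xi)\le\frac{C(1+|x|^2)}{1+|\xi|^2},\qquad|\nabla k_x(\xi)|\le\frac{C(1+|x|^2)}{|\xi|(1+|\xi|)}. \tag{19}$$

Let $N=\lceil h^{-1/2}\rceil$ and $b=Nh\le2\sqrt h$. Tile the plane with squares of side $b$, each a union of $N^2$ lattice cells. Call a square *good* if it lies in $\{b\le|\xi|\le\Lambda\}$. On a good square, $|\xi|$ varies by at most a constant factor.

We split the difference of the two profiles into three terms. By (19), each is at most $\alpha(1+|x|^2)$ times a random variable that does not depend on $x$. We bound the expectations of these three variables.

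1. The part of the disc not covered by good squares lies in $\{|\xi|\le3b\}\cup\{\Lambda-2b\le|\xi|\le\Lambda\}$. In either profile, it contributes at most $Cb$.

2. On each good square, replace $k_x$ by its value at the center. In either profile, the total change is at most
$$Cb\int_{|\xi|\le\Lambda}\frac{d\xi}{|\xi|(1+|\xi|)}\le Cb\log(2+\Lambda).$$

3. It remains to compare the masses $h^2\sum E_\xi$ and $b^2$ of each good square. Such a square contains no pair $\pm\xi$, so their difference has mean absolute value at most $h^2N=b^2/N$. The total is at most
$$\frac CN\int_{|\xi|\le\Lambda}\frac{d\xi}{1+|\xi|^2}\le\frac CN\log(2+\Lambda).$$

Both $b$ and $1/N$ are $O(\sqrt h)$, which proves the lemma. ∎

## Appendix C. Information bounds for the unknown image

We prove Lemma 5. Since $t$ and $u$ are independent,

$$I(t;z_{\mathcal A}|u)-I(t;z_{\mathcal A})=I(u;z_{\mathcal A}|t)-I(u;z_{\mathcal A})=I(t;u|z_{\mathcal A})\ge0 .$$

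Given $t$, each coefficient $u(\xi)$ is observed $K+1$ times in unit noise. Hence $I(u;z_{\mathcal A}|t)=\sum_{\mathcal A^+}\log(1+(K+1)\lambda)$, which proves (13).

Given $t$, the vector $(z_j(\xi))_{j=0}^K$ is complex Gaussian with covariance

$$\Sigma_t=\mathbf I+\lambda\mathbf p\mathbf p^H,\qquad p_j=e^{-i\xi\cdot t_j},\quad t_0=0 .$$

Its determinant is $1+(K+1)\lambda$ for every $t$. By the Sherman-Morrison formula, its Kullback-Leibler divergence from the law at $t=0$ is

$$\Gamma(t,\xi)=\operatorname{tr}(\Sigma_0^{-1}\Sigma_t)-(K+1)=\frac{\lambda^2\big((K+1)^2-|\sum_jp_j|^2\big)}{1+(K+1)\lambda}. \tag{20}$$

Now

$$(K+1)^2-\Big|\sum_jp_j\Big|^2=\sum_{j\ne k}\big(1-\cos\xi\cdot(t_j-t_k)\big),$$

whose expectation is at most $K(K+1)\min(1,\sigma^2|\xi|^2)$. Mutual information is at most the mean divergence from any fixed law. Summing (20) over $\mathcal A^+$ proves (14). ∎

## Appendix D. The Ziv-Zakai bound for natural images

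We prove Proposition 3. Write $x=\Delta_1$. The Bhattacharyya bound gives

$$A(\Delta)\le e^{-|x|^2/8},\qquad P_{\min}(\Delta)\le\prod_{\mathcal B^+}\big(1+\Gamma(\Delta,\xi)/4\big)^{-1}.$$

The second inequality uses

$$\det\frac{\Sigma_0+\Sigma_\Delta}2=\big(1+(K+1)\lambda\big)\big(1+\Gamma(\Delta,\xi)/4\big),$$

as in the computation of the test error in [1].

Let $\bar p$ be the mean of the numbers $p_j=e^{-i\xi\cdot\Delta_j}$, with $\Delta_0=0$. Then

$$(K+1)^2-\Big|\sum_jp_j\Big|^2=(K+1)\sum_j|p_j-\bar p|^2\ge\frac{K+1}2|p_0-p_1|^2=(K+1)(1-\cos\xi\cdot x).$$

On $\mathcal B_R$ we have $(K+1)\lambda\ge8\pi s$, so $\Gamma\ge c\lambda(1-\cos\xi\cdot x)$ there.

Suppose that $R^{-1/2}\le|x|\le\sqrt{8L}$. Then $\lambda(1-\cos\xi\cdot x)\le\alpha h^2|x|^2/2\le C$. By Lemma 4, (2) and (6),

$$-\log P_{\min}(\Delta)\ge c\,\mathbb ED_{u,R}(x)\ge c\big(D_R(x)-C\big)\ge cL-C .$$

If instead $|x|>\sqrt{8L}$, then $A(\Delta)\le1/R$.

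Thus $AP_{\min}\le CR^{-c}$ whenever $|x|\ge R^{-1/2}$. Take the geometric mean with $AP_{\min}\le e^{-|x|^2/8}$. For $y\ge R^{-1/2}$, the supremum in the EZZB is then at most $CR^{-c/2}e^{-y^2/16}$. The range $y<R^{-1/2}$ contributes at most $1/R$ to the integral, which completes the proof. ∎

## Appendix E. The error above the threshold

We prove Proposition 4. By symmetry it suffices to bound the error for $t=t_1$.

Reveal $t_2,\dots,t_K$ and condition on the $K$ images other than $z_1$. The coefficient $u(\xi)$ is then Gaussian with variance $\lambda/(1+K\lambda)$ around its Wiener estimate. After normalization, $z_1(\xi)$ becomes $v(\xi)e^{-i\xi\cdot t}$ plus unit noise. The template $v$ is known, and its coefficients on $\mathcal B^+$ are independent complex Gaussians with variances

$$\lambda'=\frac{K\lambda^2}{1+(K+1)\lambda}\le\min(\lambda,K\lambda^2).$$

Let $P$ be the joint law of $v$, $t$ and this observation. Fix $0<\theta<s^{-1/2}$. Define a second law $Q$ by replacing the mean of the observation with

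$$\begin{cases}v\big(1+\theta(e^{-i\xi\cdot t}-1)\big),&|\xi|<1,\\ \theta ve^{-i\xi\cdot t},&1\le|\xi|\le R,\\ 0,&|\xi|>R.\end{cases}$$

**The error under $Q$.** Up to a known offset, $Q$ is a known-image channel on $\mathcal B_R$ with spectrum $\theta^2\lambda'\le\theta^2\lambda$. It is therefore a degraded version of the known-image channel with parameter $\theta^2s<1$. By (12) and (9), its normalized MMSE is at least $1-\theta^2s-o(1)$.

It follows that for some $\eta>0$ and all large $R$, every estimator satisfies

$$Q(|\hat t-t|>\eta)\ge\eta. \tag{21}$$

Indeed, if (21) failed, projecting $\hat t$ onto the disc of radius $T$ would give risk at most

$$\eta^2+4T^2\eta+4\,\mathbb E\big[|t|^2;|t|>T\big].$$

This is smaller than $1-\theta^2s$ when $T$ is large and then $\eta$ is small.

**Change of measure.** Given $(v,t)$, the variable $\log(dQ/dP)$ is $\mathcal N(d^2/2,d^2)$ under $Q$, where

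$$d^2\le|t|^2\sum_{|\xi|<1}|\xi|^2|v|^2+(1-\theta)^2\sum_{1\le|\xi|\le R}|v|^2+\sum_{|\xi|>R}|v|^2$$

and the sums run over $\mathcal B$.

The first term has bounded mean by (5). So does the third: use $\lambda'\le K\lambda^2$ if $K\le N_p$, and use $\lambda'\le\lambda$ with $\mathcal B\subset\mathcal B_{5R}$ otherwise. Comparison with an integral shows that the middle sum has mean at most $4sL+C$. Its variance is bounded.

Hence, with $Q$-probability tending to one,

$$\log\frac{dQ}{dP}\le2s(1-\theta)^2L+L^{2/3}.$$

Together with (21), this gives, for every estimator and all large $R$,

$$P(|\hat t-t|>\eta)\ge\frac\eta2\,R^{-2s(1-\theta)^2}e^{-L^{2/3}} .$$

Multiplying by $\eta^2/2$ bounds $\varepsilon^*$ from below. Letting $\theta\uparrow s^{-1/2}$ proves the proposition. ∎
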